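# Anonymous Learning Beyond Linear Models: A Precise Lower Bound for Look-Alike Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Look-alike clustering groups users into clusters of size at least $m$ and releases only the cluster averages of their sensitive features. Javanmard and Mirrokni showed that this can improve generalization in linear regression, and observed the same effect in a logistic model. We determine what it costs in nonlinear models. Consider a Gaussian single-index model with $p$ sensitive features and generative exponent $k$, which can be learned from order $p$ raw samples. Under a boundedness condition that holds for every finite set of labels, and for $1\ll m\le p$, the best feature-based clustering followed by the best learner needs order $p\min\{m^k,\,p/\log p\}$ samples. Clustering by the responses needs order $p\,m^{k-1}$. We also find the exact asymptotic accuracy, for $k\ge2$ and $m^k\ll p/\log p$ in the first case and for $k\ge3$ in the second. It equals the accuracy attainable from one spiked Gaussian tensor of order $k$. In particular, below an explicit threshold no learner does better than discarding the sensitive features.

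## 1 Introduction

A curator who wants to protect some features of a training set can partition the users into clusters of size at least $m$ and replace those features by cluster averages. Responses and non-sensitive features are released unchanged. Javanmard and Mirrokni [JM23] call this *look-alike clustering*. They compute the risk of the resulting min-norm estimator in linear regression, with a fixed number of clusters, and find that anonymization can act as a regularizer. Their Section 6 gives experimental evidence of the same effect in a nonlinear model.

We ask how far this favorable picture extends. For a given nonlinear model, how well can one generalize from look-alike data when both the clustering and the learner are chosen optimally?

The answer is governed by the *generative exponent* $k$ of Damian, Pillaud-Vivien, Lee and Bruna [DPLB24]. On raw data this exponent measures computational difficulty. Statistical-query and low-degree algorithms need order $p^{k/2}$ samples, while an unrestricted learner needs only order $p$. We show that after anonymization the same exponent limits every learner.

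Averaged covariates have a long history in fixed dimension. Examples include microaggregation sorted by the response [SS05], pooling within cases and controls [WU99], and nonparametric estimation from aggregated covariates [DZ15]. It is classical that averages over slices of the response miss symmetric dependence [Li91, CW91]. Aggarwal [Agg05] showed that anonymization severely distorts high-dimensional data, but distortion alone does not bound the risk of a learner. Recent work on aggregated responses [JFM24, AMSR24] optimizes the partition for specified estimators in linear and generalized linear models. We know of no earlier result that gives the dependence on $m$ for nonlinear single-index models over all learners, even for a fixed partition.

### 1.1 Summary of contributions

We study two types of clustering rule. A *feature-based* rule may use all features but not the responses. This covers $k$-means and every minimum-size clustering algorithm run on the features. A *record-based* rule may use the responses and the non-sensitive features.

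- We prove a lower bound on the risk for all rules of each type and all learners (Theorem 3.1). It has a sharp threshold at an explicit multiple of $p\,m^k$ samples for feature-based rules with $k\ge2$, and of $p\,m^{k-1}$ for record-based rules with $k\ge3$.
- The optimal estimation accuracy is attained by a partition that ignores the data in the first case, and by sorting in the second. In this regime, grouping users who look alike is therefore no better than grouping them arbitrarily.
- We find the order of the sample complexity for every $k\ge1$ (Theorem 3.3). This also shows that the entropy condition in Theorem 3.1 cannot be removed.

Section 5 outlines the proofs, which are given in full in the appendix.

## 2 Model

There are $n$ i.i.d. users. User $i$ has sensitive features $x_i\sim{\sf N}(0,I_p)$, non-sensitive features $w_i$ independent of $x_i$, and a real response
$$
y_i\sim P(\,\cdot\mid z_i,w_i),\qquad z_i=\langle x_i,\theta\rangle .
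$$
The law of $(z,w,y)$ is fixed and known, with $\mathbb Ey^2<\infty$. The direction $\theta$ is uniform on the unit sphere, so our lower bounds are also minimax lower bounds. In the notation of [JM23], the sensitive features have $M_{\rm s}=0$. We call $r_i=(w_i,y_i)$ the *record* of user $i$. We write $\gamma_p$ for the standard Gaussian measure on $\mathbb R^p$, and $\gamma=\gamma_1$.

**Assumption 1.** The index $z$ is not independent of $r$. Its conditional law $\nu_r$ given $r$ has a density $\ell_r\le B$ with respect to $\gamma$, for a constant $B$.

The bound holds whenever the record takes finitely many values. More generally, it holds if $y$ takes finitely many values, each with probability bounded below given $w$. No smoothness or label noise is required.

**Generative exponent.** Let $h_j$ be the orthonormal Hermite polynomials and $\zeta_j(r)=\mathbb E[h_j(z)\mid r]$. Following [DPLB24], set
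$$
k=\min\{j\ge1:\mathbb E\zeta_j^2>0\},\qquad \zeta=\zeta_k,\qquad \lambda^2=\mathbb E\zeta^2 .
$$
The exponent is finite because the $h_j$ are complete in $L^2(\gamma)$.

**Look-alike release.** A clustering rule outputs a partition $\Pi$ of the users into clusters of size at least $m\le n$. A feature-based rule is any function of $(x_i,w_i)_{i\le n}$ and an independent seed. A record-based rule is any function of $(r_i)_{i\le n}$ and an independent seed. The release $\mathcal D$ consists of $\Pi$, the average of the $x_i$ in each cluster, and all records. To treat both types together, put
$$
\kappa=\begin{cases}k&\text{for feature-based rules,}\\ k-1&\text{for record-based rules.}\end{cases}
$$

The learner knows the rule and has unlimited computing power. We measure the quality of a release by its optimal overlap and its optimal out-of-sample risk,
$$
{\rm Ov}(\mathcal D)=\sup_{\|\hat\theta\|=1}\mathbb E\langle\hat\theta(\mathcal D),\theta\rangle^2,\qquad
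{\rm Risk}(\mathcal D)=\inf_F\mathbb E\big(y-F(x,w;\mathcal D)\big)^2 .
$$
Here $(x,w,y)$ is a fresh user whose features, as in [JM23], are not anonymized.

**Lemma 2.1.** Let $\sigma^2=\mathbb E\,{\rm Var}(y\mid z,w)$ and $c_j=\mathbb E\big[\mathbb E[y\,h_j(z)\mid w]^2\big]$. Then $\sum_jc_j<\infty$ and
$$
{\rm Risk}(\mathcal D)=\sigma^2+\sum_{j\ge k}c_j\Big(1-\mathbb E\big\|\mathbb E[\theta^{\otimes j}\mid\mathcal D]\big\|^2\Big).
$$

We write $\mathcal R(q)=\sigma^2+\sum_{j\ge k}c_j(1-q^j)$. Thus $\mathcal R(1)$ is the risk when $\theta$ is known, and $\mathcal R(0)$ is the best risk achievable without the sensitive features.

## 3 Main results

For $k\ge2$ define
$$
q_k(\tau)=\arg\max_{0\le q<1}\big\{\tau q^k+q+\log(1-q)\big\},\qquad
\tau_k=\inf_{0<q<1}\frac{-q-\log(1-q)}{q^k}.
$$
For $q>0$ the derivative of the objective has the sign of $k\tau q^{k-2}(1-q)-1$. Hence the maximizer is unique for $\tau\ne\tau_k$. It is $0$ for $\tau<\tau_k$, and the largest root of $k\tau q^{k-2}(1-q)=1$ for $\tau>\tau_k$. For example, $\tau_2=1/2$ and $q_2(\tau)=(1-\frac1{2\tau})_+$, whereas $q_3$ jumps from $0$ to about $0.645$ at $\tau_3\approx1.456$.

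**Theorem 3.1 (Optimal look-alike learning).** Suppose that Assumption 1 holds and $\kappa\ge2$. Let $p,m\to\infty$ with
$$
\frac{\lambda^2n}{p\,m^{\kappa}}\to\tau\in[0,\infty)\setminus\{\tau_k\},
$$
and put $q=q_k(\tau)$.

(a) *(Lower bound.)* For feature-based rules, assume also that $n\log(n/m)=o(p^2)$. Then every sequence of rules satisfies
$$
\limsup{\rm Ov}(\mathcal D)\le q,\qquad \liminf{\rm Risk}(\mathcal D)\ge\mathcal R(q).
$$

(b) *(Attainment.)* List the users in their given order in the feature-based case, and in increasing order of $\zeta(r_i)$ in the record-based case. Cut the list into clusters of size $m$, adding any remainder to the last cluster. Then ${\rm Ov}(\mathcal D)\to q$. If $k$ is odd, or if $\mathbb E[y\mid z,w]$ is even in $z$, then also ${\rm Risk}(\mathcal D)\to\mathcal R(q)$.

The parity condition appears because a tensor of even order does not determine the sign of $\theta$.

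**Remark 3.2.** The cluster size may grow arbitrarily slowly. The theorem therefore also describes the proportional regime of [JM23], with $p\to\infty$ at fixed $m$ and $n/p=\tau m^\kappa/\lambda^2$, followed by $m\to\infty$. The condition on $n\log(n/m)$ is then automatic.

### 3.1 Extension to every exponent and to large clusters

**Theorem 3.3 (Sample complexity).** Suppose that Assumption 1 holds, with any $k\ge1$. Let $p,m\to\infty$ with $m\le p$, and set
$$
n_*=\begin{cases}p\,\min\{m^k,\;p/\log p\}&\text{for feature-based rules,}\\ p\,m^{k-1}&\text{for record-based rules.}\end{cases}
$$
If $n/n_*\to0$, then ${\rm Ov}(\mathcal D)\to0$ for every sequence of rules of the given type. If $n/n_*\to\infty$, then ${\rm Ov}(\mathcal D)\to1$ for some such sequence.

The term $p/\log p$ reflects a weakness of $m$-anonymity. Once $n\log p\gg p^2$, there are enough partitions to encode the rounded features of order $p$ users. Such a rule meets the size constraint while disclosing individual data.

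Similarly, a rule that sees both the sensitive features and the responses could fit the model itself and encode the estimate in $\Pi$. This is why we treat the two types of rule separately.

## 4 When does look-alike clustering prevent generalization?

**A two-sided threshold.** Let $y={\rm sign}(|z|-c)$, where $c\approx0.6745$ is the median of $|z|$. Then $k=2$ and $\lambda^2=8c^2\varphi(c)^2\approx0.3675$, where $\varphi$ is the Gaussian density. For $m^2\log p=o(p)$, the feature-based threshold is
$$
n_c=\frac{p\,m^2}{2\lambda^2}\approx1.36\,p\,m^2,
$$
and the optimal overlap is $(1-n_c/n)_++o(1)$.

If $p\ll n\le0.99\,n_c$, the raw data give risk tending to $0$. Every feature-based release gives risk tending to $1$, the risk of always predicting zero. The gain $\Delta$ of [JM23], evaluated between optimal learners, thus tends to $0$. This does not contradict their results, which compare two unregularized estimators. Clustering by the label reduces the requirement to order $pm$.

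**Every exponent occurs without noise.** By the Hobby–Rice theorem [HR65], some $f:\mathbb R\to\{\pm1\}$ with at most $k$ sign changes is orthogonal to $h_0,\dots,h_{k-1}$ in $L^2(\gamma)$. It has nonzero correlation with the polynomial whose simple roots are its sign changes. That polynomial must therefore have degree $k$, and $y=f(z)$ has exponent exactly $k$.

**The role of non-sensitive features.** The exponent is computed given $w$, and $w$ can lower it. Suppose that $y$ depends on $(z,w)$ through $az+bw$, with $w$ a Gaussian scalar and $a,b\ne0$. If $\zeta_1=0$, then the Gaussian smoothing of each conditional probability $u\mapsto P(y\in A\mid u)$ has zero derivative. This makes $y$ independent of $(z,w)$. So such models have $k=1$, as do all models with a nonconstant monotone regression function. The nonlinear experiment of [JM23] thus lies in the class where anonymity is cheapest.

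**Limitations.** For $\kappa\le1$ we determine the order of the sample complexity but not the constant. Assumption 1 covers the binomial model of [JM23] when its non-sensitive coefficients vanish, but it excludes the Gaussian linear model. The optimal learner uses the posterior, and we make no claim about its running time.

## 5 Overview of proof techniques

The proof of Theorem 3.1 has three steps.

First, we expand the law of one cluster average. Given the records, its density relative to a Gaussian is approximately $1+\xi\,h_k(\langle u,\theta\rangle)$, where $\xi=m^{-k/2}\sum_i\zeta(r_i)$. Sorting by the records makes $\xi^2$ of order $m^{2-k}$, the rate known from the entropic central limit theorem [BCG13]. Without the responses, the summands cancel and $\xi^2$ has order $m^{1-k}$.

Second, we show that choosing the partition from the features does not help. A partition carries at most $H=n\log(n/m)$ nats. Since it is chosen without knowledge of $\theta$, only $H/p$ of these concern the direction $\theta$. This is a direct-sum argument of the kind used in distributed estimation [GMN14]. The selection also biases the released averages, and we remove that bias with Talagrand's transport inequality [Tal96], in the spirit of [PW16].

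Third, we replace the clusters one at a time by weak Gaussian observations of $\theta^{\otimes k}$. This follows the idea of channel universality in low-rank estimation [KXZ16, DAM17]. The function $q_k$ comes from the theory of the spiked tensor model [LMLKZ17, JLM20], and we use the information formula of [CMX22]. To pass from information to risk we add a small Gaussian side channel, as in [EM22].

## A Proof of theorems and technical lemmas

### A.1 Proof of Lemma 2.1

Expand $f(z,w)=\mathbb E[y\mid z,w]=\sum_jf_j(w)h_j(z)$, so that $c_j=\mathbb Ef_j^2$ and $\sum_jc_j=\mathbb Ef^2$. For $1\le j<k$ we have $f_j(w)=\mathbb E[y\,\zeta_j(r)\mid w]=0$.

The optimal predictor $F$ is the posterior mean of $f(\langle x,\theta\rangle,w)$, and its risk is $\sigma^2+\mathbb Ef^2-\mathbb EF^2$. For unit vectors $v,v'$,
$$
\mathbb E\,h_i(\langle x,v\rangle)\,h_j(\langle x,v'\rangle)=\mathbf 1_{i=j}\,\langle v,v'\rangle^j .\tag{1}
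$$
Apply this to two independent posterior samples. It gives $\mathbb EF^2=\sum_{j\ge0}c_j\,\mathbb E\|\mathbb E[\theta^{\otimes j}\mid\mathcal D]\|^2$. ∎

### A.2 The information in one cluster

Constants $C,c$ depend only on the law of $(z,w,y)$ and on $\tau$, and $m$ is large. Put $T=\log m$. The symbol $\tilde O$ hides powers of $T$. A quantity is *negligible* if it is $O(e^{-cT^2})$, and hence smaller than every power of $m$. Assumption 1 gives $|\zeta_j|\le\sqrt B$ for all $j$.

We make two reductions, both of which can only help the learner.

- We split each cluster, in index order, into pieces with sizes in $[m,2m)$, and release their averages along with the original $\Pi$. From now on the clusters $\mathcal C_1,\dots,\mathcal C_N$ are these pieces. They are determined by $\Pi$, and $N\le n/m$.
- We reveal and condition on $\mathcal G$, which consists of the seed and the $w_i$ in the feature-based case, and of the seed and the $r_i$ in the record-based case. It is independent of $\theta$. In the feature-based case it is independent of $(\theta,x_1,\dots,x_n)$.

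For a cluster $\mathcal C_j$ of size $M$, define
$$
u_j=M^{-1/2}\sum_{i\in\mathcal C_j}x_i,\qquad \xi_j=M^{-k/2}\sum_{i\in\mathcal C_j}\zeta(r_i).
$$
In the feature-based case, let $\pi_j=\bigotimes_{i\in\mathcal C_j}{\rm Law}(y\mid w_i)$. In the record-based case, let $\pi_j$ be the point mass at the observed responses. The *strength* of the cluster is $s_j=\int\xi_j^2\,d\pi_j$. In the feature-based case $s_j=M^{-k}\sum_i\mathbb E[\zeta^2\mid w_i]$, because $\mathbb E[\zeta\mid w]=0$.

Put $\bar s=m^{1-\kappa}$. Under the hypotheses of Theorem 3.1,
$$
s_j\le B\bar s\le\frac Bm,\qquad \frac nm\,\bar s=O(p),\qquad
\tau(\Pi):=\frac1p\sum_js_j\le\bar\tau:=\frac1{p\,m^\kappa}\sum_{i=1}^n\mathbb E[\zeta(r_i)^2\mid\mathcal G].\tag{2}
$$
The last inequality uses Cauchy–Schwarz in the record-based case.

By the law of large numbers, $\bar\tau\to\tau$ in probability. Our error bounds are uniform in $\mathcal G$, and the conditional overlap and risk are bounded. We may therefore treat $\mathcal G$ as deterministic, with $\bar\tau\to\tau$.

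**Lemma A.1 (Weak channels).** Let $\theta$ have any law. Let $R_\theta=(1+a_\theta)\mu$ be probability measures, where $\mu$ is a probability measure, and put $\bar a=\mathbb Ea_\theta$. Write $I_R$ for the mutual information between $\theta$ and a draw from $R_\theta$.

(i) $\big|I_R-\frac12\mathbb E\|a_\theta-\bar a\|_{L^2(\mu)}^2\big|\le2\,\mathbb E\|a_\theta\|_{L^3(\mu)}^3$.

(ii) Suppose that $|a_\theta|\le\frac12$, and put $s=\mathbb E\|a_\theta\|^2_{L^2(\mu)}$. For any channel $P_\theta$ with $\delta=\mathbb E\,{\rm KL}(P_\theta\|R_\theta)$, we have $|I_P-I_R|\le5\sqrt{s\delta}+3\delta$.

*Proof.* Let $\phi(x)=(1+x)\log(1+x)-x$. Then $I_R=\mathbb E\int\phi(a_\theta)\,d\mu-\int\phi(\bar a)\,d\mu$. Since $|\phi(x)-x^2/2|\le|x|^3$ for $x\ge-1$, Jensen's inequality gives (i).

For (ii), let $P,R$ be the joint laws and $\bar P,\bar R$ the output laws. Put $f=\log\frac{1+a_\theta}{1+\bar a}$. Then $I_R=\mathbb E_Rf$, and
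$$
I_P-\mathbb E_Pf=\delta-{\rm KL}(\bar P\|\bar R)\in[0,\delta].
$$
Also $|f|\le2|a_\theta-\bar a|\le2$, so $\mathbb E_Rf^2\le6s$. Write $P-R=(\sqrt P-\sqrt R)^2+2\sqrt R(\sqrt P-\sqrt R)$ and use $\int(\sqrt P-\sqrt R)^2\le\delta$. Cauchy–Schwarz gives $|\mathbb E_Pf-\mathbb E_Rf|\le2\delta+2\sqrt{6s\delta}$. ∎

Fix a cluster of size $M$ and drop its index. Given its records, draw independent $z_i\sim\nu_{r_i}$. Let $L(t)$ be the continuous density of $\bar z=M^{-1/2}\sum_iz_i$ with respect to $\gamma$. It depends on the records.

**Lemma A.2 (Local expansion).** For every $k$ and all $t$, we have $L(t)\le Ce^{t^2/2}$. If $\kappa\ge2$, then uniformly in $|t|\le T$,
$$
\int\big(L(t)-1-\xi\,h_k(t)\big)^2\,d\pi=\tilde O(\bar s/m).
$$

*Proof.* For $|a|\le1$, let $\chi_i$ be the characteristic function of the law proportional to $e^{az}\nu_{r_i}(dz)$. The normalizing constant is at least $e^{-\sqrt B}$ by Jensen's inequality, so this law has density at most $Ce^{|z|}\varphi(z)$. In particular $\int|\chi_i|^2\le C$.

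The difference $d$ of two independent copies has bounded density and lies in a fixed interval with probability at least $1/2$. Inside that interval, the set where $bd$ is within $\epsilon\min(|b|,1)$ of $2\pi\mathbb Z$ has length $O(\epsilon)$, uniformly in $b\ne0$. Taking $\epsilon$ small gives
$$
1-|\chi_i(b)|^2=\mathbb E[1-\cos(bd)]\ge c\min(b^2,1).
$$
Split the next integral at $|g|=\sqrt M$, and use the $L^2$ bound for two of the factors on the outer part. For every $A\ge0$,
$$
\int_{|g|\ge A}\prod_i|\chi_i(g/\sqrt M)|\,dg\le C\big(e^{-cA^2}+e^{-cM}\big).\tag{3}
$$
With $a=A=0$, this bounds the Lebesgue density of $\bar z$ and proves the first claim.

For complex $\omega$, let
$$
G_r(\omega)=\int e^{\omega z-\omega^2/2}\,\nu_r(dz)=1+\sum_{l\ge k}\zeta_l(r)\frac{\omega^l}{\sqrt{l!}} .
$$
Multiply the density of $\bar z$ by $e^{t\bar z}$ and apply Fourier inversion at the point $t$. This gives
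$$
L(t)=\int\prod_iG_{r_i}(\omega)\,\gamma(dg),\qquad\omega=\frac{t+\mathrm ig}{\sqrt M}.\tag{4}
$$
With $a=t/\sqrt M$ we have
$$
e^{-g^2/2}\prod_i|G_{r_i}(\omega)|=\prod_iG_{r_i}(a)\,|\chi_i(g/\sqrt M)|.
$$
Since $k\ge2$, we have $\prod_iG_{r_i}(a)\le(1+Ca^2)^M\le e^{CT^2}$. By (3), the range $|g|>T^2$ contributes a negligible amount to (4).

On the remaining range $|\omega|=\tilde O(m^{-1/2})$. Put $d_i=G_{r_i}(\omega)-1=\tilde O(m^{-k/2})$. Then
$$
\prod_i(1+d_i)=1+\xi\,\frac{(t+\mathrm ig)^k}{\sqrt{k!}}+E_1+E_2,
$$
where $E_1=\sum_i\big(d_i-\zeta(r_i)\omega^k/\sqrt{k!}\big)$ and $E_2=\prod_i(1+d_i)-1-\sum_id_i$. Each summand of $E_1$ is $\tilde O(m^{-(k+1)/2})$.

In the record-based case $k\ge3$. The triangle inequality gives $|E_1|^2=\tilde O(m^{1-k})$ and $|E_2|^2=\tilde O(m^{4-2k})$.

In the feature-based case $k\ge2$. Under $\pi$ the records are independent and each $\zeta_l(r_i)$, $l\ge1$, is centered. Hence $\int|E_1|^2d\pi=\tilde O(m^{-k})$. With $v_i=\int|d_i|^2d\pi$, orthogonality gives
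$$
\int|E_2|^2d\pi=\prod_i(1+v_i)-1-\sum_iv_i=\tilde O(m^{2-2k}).
$$

In both cases these bounds are $\tilde O(\bar s/m)$. Integrate over $g$ using Minkowski's inequality and the identity $\int(t+\mathrm ig)^k\gamma(dg)=\sqrt{k!}\,h_k(t)$. Restricting the main terms to $|g|\le T^2$ changes them negligibly. ∎

**Truncation.** Let $\tilde h$ be $h_k$ with its argument clipped to $[-T,T]$, then centered under $\gamma$. Its supremum and Lipschitz constant are $\tilde O(1)$. The difference $\tilde h-h_k$ is negligible both in $L^2(\gamma)$ and uniformly on $[-T,T]$.

In the record-based case put $\tilde\xi=\xi$. In the feature-based case, let $\tilde\xi$ be $\xi\,\mathbf 1\{|\xi|\le T\sqrt{\bar s}\}$ centered under $\pi$. By Hoeffding's inequality, $\tilde\xi-\xi$ is negligible in $L^2(\pi)$. In both cases $|\tilde\xi\tilde h|=\tilde O(\sqrt{\bar s})\le\frac12$.

We compare three observations of $\theta$. In the first two, $\mathbf y$ denotes the responses of the cluster.

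- The *ideal block* $(u,\mathbf y)$ has density $L(\langle u,\theta\rangle)$ with respect to $\gamma_p\otimes\pi$.
- The *truncated block* has density $1+\tilde\xi\,\tilde h(\langle u,\theta\rangle)$ with respect to the same measure.
- The *tensor block* is $\sqrt s\,\theta^{\otimes k}+W$, where $s$ is the strength of the cluster and $W$ has i.i.d. ${\sf N}(0,1)$ entries.

If $\Pi$ is determined by $\mathcal G$, the release consists of ideal blocks that are independent given $\theta$. This covers all record-based rules and all fixed partitions.

In the feature-based case we also use the probability measures $Q_t=L(t)\pi$ and $R_t=(1+\tilde\xi\tilde h(t))\pi$. By Bayes' rule, $Q_t$ is the law of the responses when the indices are standard Gaussians conditioned to have normalized sum $t$. Write $D_2(Q\|R)=\log\int\frac{dQ}{dR}\,dQ$, which is at least ${\rm KL}(Q\|R)$.

**Lemma A.3 (One cluster).** Let $\kappa\ge2$. Uniformly over all laws of $\theta$ on the sphere, each of the three blocks has mutual information
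$$
\frac s2\big(1-\|\mathbb E\theta^{\otimes k}\|^2\big)+\tilde O\big(\bar s/\sqrt m\big).
$$
In the feature-based case, for all real $t,t'$,
$$
D_2(Q_t\|R_{t'})\le\tilde O(\bar s/m)+4(t-t')^2+4t'^2\,\mathbf 1\{|t'|>T/2\}.\tag{5}
$$

*Proof.* We begin with (5). For $|t|\le T$, Lemma A.2 and the Lipschitz bound on $\tilde h$ give
$$
D_2(Q_t\|R_{t'})\le2\int\big(L(t)-1-\tilde\xi\tilde h(t')\big)^2d\pi\le\tilde O(\bar s/m)+\tilde O(\bar s)(t-t')^2 .
$$
For $|t|>T$ we have $D_2\le\log(2Ce^{t^2/2})\le t^2$. In that case either $|t-t'|\ge|t|/2$ or $|t'|>|t|/2>T/2$. This proves (5).

For the truncated block, (1) shows that $\langle a_\theta,a_{\theta'}\rangle_{L^2}=s\langle\theta,\theta'\rangle^k$ up to a negligible error. For the tensor block, take pure noise as the reference measure. Then $a_\theta=\exp(\sqrt s\langle W,\theta^{\otimes k}\rangle-s/2)-1$, and the inner product is
$$
e^{s\langle\theta,\theta'\rangle^k}-1=s\langle\theta,\theta'\rangle^k+O(\bar s^2).
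$$
In both cases $\|a_\theta\|_3^3=\tilde O(\bar s^{3/2})$. Since $\bar s\le1/m$, Lemma A.1(i) gives the claim for these two blocks.

By Lemma A.1(ii), it remains to show that the ideal block has divergence $\tilde O(\bar s/m)$ from the truncated block. In the feature-based case, integrate (5) over $t=t'\sim\gamma$.

In the record-based case, put $\tilde L=1+\xi\tilde h$. The divergence is
$$
\int\big(L\log(L/\tilde L)-L+\tilde L\big)\,d\gamma .
$$
For $|t|\le T$, the integrand is at most $(L-\tilde L)^2/\tilde L=\tilde O(\bar s/m)$. For $|t|>T$, it is at most $t^2L+2$. This part of the integral is negligible, because $\bar z$ is a normalized sum of independent, centered, uniformly sub-Gaussian variables. ∎

### A.3 Reduction to a spiked tensor

Define the Gaussian observations
$$
Y_\alpha=\sqrt{\alpha p}\,\theta^{\otimes k}+W,\qquad V_\beta=\sqrt{\beta p}\,\theta+g,
$$
always with fresh standard Gaussian noise. By sufficiency, independent tensors $Y_\alpha$ and $Y_{\alpha'}$ are together equivalent to $Y_{\alpha+\alpha'}$.

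Let $H$ be the entropy of $\Pi$ given $\mathcal G$. There are at most $(n/m)^n$ admissible partitions, so $H\le n\log(n/m)$. If $\Pi$ is determined by $\mathcal G$, then $H=0$.

**Proposition A.4.** In the regime of Theorem 3.1, suppose that $H=o(p^2)$. Let $S$ be generated from $(\theta,\Pi)$ with fresh randomness. Then
$$
I(\theta;\mathcal D\mid\Pi,S)=I(\theta;Y_{\tau(\Pi)}\mid\Pi,S)+o(p).
$$

*Proof.* Suppose first that the data consist of ideal or truncated blocks that are independent given $(\theta,\Pi)$. Replace them one at a time by tensor blocks. At each step, condition on $\Pi$, $S$ and all other blocks, and apply Lemma A.3 to the posterior of $\theta$. By the chain rule and (2), the total change is $\tilde O(p/\sqrt m)=o(p)$.

It remains to reduce an arbitrary feature-based rule to this situation.

*Step 1: the effect of selection.* Let $X=[x_1|\cdots|x_n]$. For each value of $\Pi$, fix an orthogonal $n\times n$ matrix $O$ whose first $N$ columns are the normalized cluster indicators. Write $XO=[U,Z]$, so that the columns of $U$ are the $u_j$.

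Since $\Pi$ is a function of $X$, conditioning on $\Pi$ restricts the Gaussian law to an event. The divergence of the conditional law from the Gaussian law is therefore $H$ on average. The chain rule gives
$$
\mathbb E\,{\rm KL}\big({\rm Law}(U\mid\Pi)\,\|\,\gamma_{pN}\big)+\mathbb E\,{\rm KL}\big({\rm Law}(Z\mid\Pi,U)\,\|\,\gamma_{p(n-N)}\big)=H.\tag{6}
$$

Talagrand's inequality states that $W_2^2(\mu,\gamma_d)\le2\,{\rm KL}(\mu\|\gamma_d)$ in every dimension $d$. From $(\Pi,U)$ and fresh randomness we can therefore generate a matrix $U'$ that is standard Gaussian given $\Pi$, with $\mathbb E\|U-U'\|_F^2\le2H$. Put $t_j=\langle u_j,\theta\rangle$ and $t_j'=\langle u_j',\theta\rangle$. Since $\theta$ is independent of $(X,U')$,
$$
\mathbb E\sum_j(t_j-t_j')^2\le2H/p,\qquad t'_j\sim\gamma\ \text{ given }\Pi.\tag{7}
$$

For any orthonormal basis $v_1,\dots,v_p$, the vectors $Z^{\sf T}v_l$ are independent under the Gaussian law. Divergence from a product measure is at least the sum of the marginal divergences. Averaging over a uniformly random basis and using (6), we obtain
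$$
\mathbb E\,{\rm KL}\big({\rm Law}(Z^{\sf T}\theta\mid\theta,\Pi,U)\,\|\,\gamma_{n-N}\big)\le H/p .
$$

The index vector $X^{\sf T}\theta$ is determined by $\Pi$, the $t_j$ and $Z^{\sf T}\theta$. If $Z^{\sf T}\theta$ were standard Gaussian, the response vectors $\mathbf y_j$ of the clusters would be independent with laws $Q_{j,t_j}$. Let $P_j$ be the actual law of $\mathbf y_j$ given $(\theta,\Pi,U,\mathbf y_{<j})$. Data processing and the chain rule give
$$
\mathbb E\sum_j{\rm KL}(P_j\|Q_{j,t_j})\le H/p.\tag{8}
$$
Neither (7) nor (8) uses $\kappa\ge2$.

*Step 2: replacing the responses.* The Donsker–Varadhan inequality, applied to $\log(dQ/dR)$, gives
$$
{\rm KL}(P\|R)\le2\,{\rm KL}(P\|Q)+D_2(Q\|R).\tag{9}
$$
Combining (5), (7), (8) and (9), we find
$$
\delta_*:=\mathbb E\sum_j{\rm KL}(P_j\|R_{j,t'_j})\le10H/p+\tilde O(p/m)=o(p).
$$

Reveal $U'$, which leaves the mutual information unchanged. Draw $\mathbf y'_j\sim R_{j,t'_j}$ with fresh randomness, and replace $\mathbf y_j$ by $\mathbf y'_j$ for $j=N,\dots,1$. The change at step $j$ is the difference between $I(\theta;\mathbf y_j\mid\mathcal K_j)$ and $I(\theta;\mathbf y'_j\mid\mathcal K_j)$, where
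$$
\mathcal K_j=(\Pi,U,U',S,\mathbf y_{<j},\mathbf y'_{>j}).
$$
The variables $U'$, $S$ and $\mathbf y'$ are generated from $(\theta,\Pi,U)$ with fresh randomness. Given $\mathcal K_j$, the two channels are therefore exactly $P_j$ and $R_{j,t'_j}$.

Apply Lemma A.1(ii) with $a_\theta=\tilde\xi_j\tilde h(\langle u_j',\theta\rangle)$. By (7), the mean of $\|a_\theta\|_2^2$ given $\Pi$ is $O(\bar s)$. Summing over $j$ with Cauchy–Schwarz and (2), the total change is $O(\sqrt{p\,\delta_*}+\delta_*)=o(p)$.

Finally, $U$ is independent of $(\theta,S,\mathbf y')$ given $(\Pi,U')$, so it can be discarded. The remaining pairs $(u'_j,\mathbf y'_j)$ are truncated blocks, independent given $(\theta,\Pi)$. ∎

### A.4 Proof of Theorem 3.1

**The tensor formula.** Let $pF_p(\alpha,\beta)$ be the log-likelihood ratio of $(Y_\alpha,V_\beta)$ against pure noise, with $\theta$ integrated out. Then
$$
\mathbb EF_p(\alpha,\beta)=\frac{\alpha+\beta}2-\frac1pI(\theta;Y_\alpha,V_\beta).
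$$
We use the rank-one case of [CMX22, Theorem 1.1]. Suppose that $\mathbb EF_p(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\mathbb E\sup_K|F_p-\mathbb EF_p|^2\to0$ for every compact $K$. The theorem then states that
$$
\mathbb EF_p(\alpha,\beta)\to\sup_{v\ge0}\,\inf_{\beta'\ge0}\Big\{\tfrac12v(\beta-\beta')+\psi(\beta')+\tfrac12\alpha v^k\Big\}.
$$

The first hypothesis holds with $\psi(\beta)=\frac12(\beta-\log(1+\beta))$, because the uniform law on the sphere asymptotically attains the capacity of the Gaussian channel.

For the second, rotation invariance lets us fix $\theta$. The Gaussian Poincaré inequality then gives ${\rm Var}\,F_p\le(\alpha+\beta)/p$. On compact sets, $F_p$ is Lipschitz in $(\sqrt\alpha,\sqrt\beta)$ with constant at most
$$
C+p^{-1/2}\Big(\|g\|+\sup_{\|v\|=1}|\langle W,v^{\otimes k}\rangle|\Big).
$$
This constant has bounded second moment, so a finite net gives the uniform statement.

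Evaluating the infimum, we obtain
$$
\frac1pI(\theta;Y_\alpha,V_\beta)\to J(\alpha,\beta):=\frac12\min_{0\le v<1}\big\{\alpha(1-v^k)+\beta(1-v)-v-\log(1-v)\big\}.\tag{10}
$$
The left side is $\frac12$-Lipschitz in each parameter. At $(\tau,0)$ the minimizer $q$ is unique, so the envelope theorem gives
$$
\partial_\alpha J(\tau,0)=\tfrac12(1-q^k),\qquad\partial_\beta J(\tau,0)=\tfrac12(1-q).\tag{11}
$$
Derivatives on the boundary are one-sided.

**Lemma A.5 (From information to overlap).** Let $\mathcal E$ be a sequence of observations such that
$$
\tfrac1pI(\theta;\mathcal E,Y_\alpha,V_\beta)\to J(\tau+\alpha,\beta)\qquad\text{for all }\alpha,\beta\ge0.\tag{12}
$$
Then there is an additional observation $S$ for which $b=\mathbb E[\theta\mid\mathcal E,S]$ and $\Sigma={\rm Cov}(\theta\mid\mathcal E,S)$ satisfy
$$
\mathbb E\|\Sigma\|_F^2\to0,\qquad \|b\|^2\to q\ \text{ in probability.}
$$
Moreover, $\mathbb E\|\mathbb E[\theta^{\otimes j}\mid\mathcal E,S]\|^2\to q^j$ for every $j\ge1$.

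*Proof.* Let $e(\beta)=\mathbb E\|\theta-\mathbb E[\theta\mid\mathcal E,V_\beta]\|^2\in[0,1]$. We use the standard Gaussian channel identities [GSV05, EM22]
$$
I(\theta;V_\beta\mid\mathcal E)=\frac p2\int_0^\beta e,\qquad e'(\beta)=-p\,\mathbb E\|{\rm Cov}(\theta\mid\mathcal E,V_\beta)\|_F^2 .
$$
By (11) and (12), we can choose $\beta_p\to0$ so slowly that $p\beta_p\to\infty$ and $\beta_p^{-1}\int_0^{\beta_p}e\to1-q$. For some $\beta\in[\beta_p,2\beta_p]$, the choice $S=V_\beta$ gives $\mathbb E\|\Sigma\|_F^2\le1/(p\beta_p)$. Since $e$ is nonincreasing,
$$
\mathbb E\|b\|^2=1-e(\beta)\ge q-o(1).\tag{13}
$$

The inner product of two independent posterior samples has conditional mean $\|b\|^2$ and conditional variance $2b^{\sf T}\Sigma b+\|\Sigma\|_F^2$. Hence, for every $j$,
$$
\mathbb E\|\mathbb E[\theta^{\otimes j}\mid\mathcal E,S]\|^2=\mathbb E\|b\|^{2j}+o(1).\tag{14}
$$

Apply the first channel identity to the signal $\theta^{\otimes k}$, and use $I(\theta;S\mid\mathcal E)\le p\beta_p$. For fixed $\alpha>0$,
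$$
\frac{\alpha p}2\big(1-\mathbb E\|b\|^{2k}+o(1)\big)\ge I(\theta;Y_\alpha\mid\mathcal E,S)\ge I(\theta;Y_\alpha\mid\mathcal E)-p\beta_p .
$$
Let $p\to\infty$ and then $\alpha\to0$. By (11) and (12), $\limsup\mathbb E\|b\|^{2k}\le q^k$. Together with (13), this gives
$$
\mathbb E\big[\|b\|^{2k}-q^k-kq^{k-1}(\|b\|^2-q)\big]\le o(1).
$$
Since $k\ge2$, the integrand is nonnegative and vanishes only at $\|b\|^2=q$. Thus $\|b\|^2\to q$ in probability, and (14) gives the last claim. ∎

**Part (a).** Give the learner an additional tensor of strength $\bar\tau-\tau(\Pi)$, which is nonnegative by (2). Call the enlarged data $\mathcal E$. Apply Proposition A.4 with this tensor, $Y_\alpha$ and $V_\beta$ as side information. Since $\Pi$ is independent of $\theta$,
$$
I(\theta;\mathcal E,Y_\alpha,V_\beta)=I(\theta;Y_{\bar\tau+\alpha},V_\beta)+o(p).
$$
By (10), condition (12) holds, so Lemma A.5 applies. Every unit estimator satisfies
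$$
\mathbb E\langle\hat\theta,\theta\rangle^2\le\mathbb E\|b\|^2+\mathbb E\|\Sigma\|_F=q+o(1).
$$
Jensen's inequality gives $\mathbb E\|\mathbb E[\theta^{\otimes j}\mid\mathcal D]\|^2\le q^j+o(1)$ for each $j$. The risk bound follows from Lemma 2.1 and $\sum_jc_j<\infty$.

**Part (b).** Both rules have $H=0$, so the bounds of part (a) hold without the entropy condition. They already prove the claim if $q=0$, since ${\rm Risk}(\mathcal D)\le\mathcal R(0)$ always. Assume that $q>0$.

We first check that $\tau(\Pi)\to\tau$. For the fixed partition, only the last cluster causes a loss in (2). For the sorted partition there is a further loss in $p\tau(\Pi)$, equal to $m^{-\kappa}$ times the within-cluster sum of squares of $\zeta$ over the clusters of size $m$. This sum is at most $4Bm$, because the ranges of $\zeta$ on the clusters have total length at most $2\sqrt B$. In both cases $p\bar\tau-p\tau(\Pi)=O(\bar s)$. Hence $\mathcal E=\mathcal D$ satisfies (12). Take $S,b,\Sigma$ from Lemma A.5.

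It remains to show that the learner does not need $S$. Let $A=\mathbb E[\theta^{\otimes k}\mid\mathcal D]$ and fix $\alpha\in(0,\tau)$. Obtain $\mathcal D'$ by deleting blocks of total strength $\alpha p+O(1)$. The first paragraph of the proof of Proposition A.4, together with (10), gives $I(\theta;\mathcal D')/p\to J(\tau-\alpha,0)$.

Restore the deleted blocks one at a time and apply Lemma A.3 to each posterior. By Jensen's inequality, each intermediate posterior mean of $\theta^{\otimes k}$ has expected squared norm at most $\mathbb E\|A\|^2$. Therefore
$$
I(\theta;\mathcal D)-I(\theta;\mathcal D')\ge\frac{\alpha p}2\big(1-\mathbb E\|A\|^2\big)-o(p).
$$
Let $p\to\infty$ and then $\alpha\to0$. By (11), $\liminf\mathbb E\|A\|^2\ge q^k$.

Put $A'=\mathbb E[\theta^{\otimes k}\mid\mathcal D,S]$. Then
$$
\mathbb E\|A'-A\|^2=\mathbb E\|A'\|^2-\mathbb E\|A\|^2\to0 .
$$
Lemma A.5 also gives $\langle\theta,b\rangle\to q$ in probability, so
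$$
\mathbb E\|A'-b^{\otimes k}\|^2=\mathbb E\|A'\|^2-2\,\mathbb E\langle\theta,b\rangle^k+\mathbb E\|b\|^{2k}\to0 .
$$

Let $\hat\theta(\mathcal D)$ maximize $\langle A,v^{\otimes k}\rangle$ over unit vectors $v$. Since $\|A-b^{\otimes k}\|\to0$ in probability, we have $\langle\hat\theta,b\rangle^k\to q^{k/2}$. Moreover $\mathbb E\langle\hat\theta,\theta-b\rangle^2\le\mathbb E\|\Sigma\|_F\to0$. Hence $\langle\hat\theta,\theta\rangle^k\to q^{k/2}$ in probability, and ${\rm Ov}(\mathcal D)\to q$.

If $k$ is odd or $j$ is even, then
$$
\mathbb E\|\mathbb E[\theta^{\otimes j}\mid\mathcal D]\|^2\ge\big(\mathbb E\langle\hat\theta,\theta\rangle^j\big)^2\to q^j .
$$
An even regression function has $c_j=0$ for odd $j$. Lemma 2.1 now gives the limit of the risk. ∎

### A.5 Proof of Theorem 3.3

**Lower bounds.** Let $n/n_*\to0$. In the feature-based case this implies $H\le n\log(n/m)=o(p^2)$. If $\kappa\ge2$, apply Theorem 3.1(a) with $\tau=0$.

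If $\kappa\le1$, it suffices to prove $I(\theta;\mathcal D)=o(p)$. Indeed, the even moments of $\sqrt p\,\theta_1$ are at most the Gaussian ones, so the Donsker–Varadhan inequality gives
$$
\frac p4\,\mathbb E\langle\hat\theta,\theta\rangle^2\le I(\theta;\mathcal D)+\log\mathbb Ee^{p\theta_1^2/4}\le I(\theta;\mathcal D)+1 .
$$

For feature-based rules with $k=1$, the pair $(\Pi,U)$ is independent of $\theta$. Using (7)–(9) and $L(t)\le Ce^{t^2/2}$,
$$
I(\theta;\mathcal D)\le\mathbb E\sum_j{\rm KL}(P_j\|\pi_j)\le\frac{2H}p+\mathbb E\sum_j\Big(C+\frac{t_j^2}2\Big)\le C\Big(\frac Hp+\frac nm\Big)=o(p).
$$

For record-based rules, comparison with independent Gaussian vectors gives
$$
I(\theta;\mathcal D)\le\sum_j\int L_j\log L_j\,d\gamma\le\sum_j\big(C+\tfrac12\mathbb E\bar z_j^2\big).
$$
Here $\mathbb E\bar z_j^2\le Cm$ if $k=1$. If $k=2$ the summands of $\bar z_j$ are centered, so $\mathbb E\bar z_j^2\le B$. The information is thus $O(n)$ or $O(n/m)$ respectively, and in both cases it is $o(p)$.

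**Upper bounds.** By passing to subsequences, we may assume that one of the following two cases holds.

*Case 1: $n/(pm^\kappa)\to\infty$.* We use at most half of the users and put all others in one cluster. This is allowed because $m\le p\ll n$. If $\kappa\ge2$, apply Theorem 3.1(b) with $\tau$ arbitrarily large, noting that $q_k(\tau)\to1$.

In the feature-based case with $k=1$, take $N\asymp n/m$ fixed clusters of size $m$. The vectors $\xi_ju_j$ are i.i.d., with mean $\lambda^2\theta$ and $\mathbb E\|\xi_ju_j\|^2=O(p)$. Their average has mean squared error $O(pm/n)\to0$.

In the record-based case with $k\le2$, choose a set $\mathcal A$ of records of positive probability with $\rho=\mathbb E[\zeta\mid r\in\mathcal A]\ne0$. Group the users with records in $\mathcal A$, in index order, into clusters of size $m$. With probability tending to one there are $N\asymp n/m$ such clusters. Given which users are selected, their features are i.i.d. and sub-Gaussian.

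- If $k=1$, these features have mean $\rho\theta$. Their overall average is available from the release and has error $O_P(\sqrt{p/n})$.
- If $k=2$, the $u_j$ are centered and uniformly sub-Gaussian, with covariance $I+\sqrt2\rho\,\theta\theta^{\sf T}$. Their sample covariance has error $O_P(\sqrt{p/N})$ in operator norm [Ver18, Section 4.7].

Both errors tend to zero, so $\theta$ is recovered up to sign.

*Case 2: the rule is feature-based and $n\log p/p^2\to\infty$.* Fix $\epsilon>0$ and a bounded Lipschitz function $\bar h$ with $\|\bar h-h_k\|_{L^2(\gamma)}\le\epsilon$. Let $A\ge1$ and $\eta\in(0,1)$ be constants. Round the features of the first $n_0=\lceil Ap\rceil$ users to the grid $\eta\mathbb Z^p$, independently and without bias in each coordinate. Call the results $\hat x_i$, and define
$$
\Gamma(v)=\frac1{n_0}\sum_{i\le n_0}\zeta(r_i)\,\bar h(\langle\hat x_i,v\rangle).
$$

We have $\mathbb E[\zeta(r)h_k(\langle x,v\rangle)]=\lambda^2\langle\theta,v\rangle^k$ for unit $v$, and replacing $h_k$ by $\bar h$ changes this by at most $\sqrt B\epsilon$. Symmetrization and contraction bound the expected uniform deviation of the unrounded average by $C_\epsilon\sqrt{p/n_0}$. The matrix of rounding errors has expected operator norm at most $C\eta\sqrt{n_0}$ [Ver18, Section 4.4]. Hence
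$$
\mathbb E\sup_{\|v\|=1}\big|\Gamma(v)-\lambda^2\langle\theta,v\rangle^k\big|\le\sqrt B\,\epsilon+C_\epsilon\big(A^{-1/2}+\eta\big).
$$
For large $A$ and small $\eta$, the maximizer of $\Gamma$ therefore has overlap $1-O(\epsilon)$.

It remains to convey the $\hat x_i$ to the learner. With probability tending to one, the rounded matrix has Frobenius norm at most $3\sqrt{n_0p}$. By a volume bound it then takes one of at most $(C/\eta)^{n_0p}=e^{O(p^2)}$ values.

Let $K=\lfloor n/(2m)\rfloor$, which is at least $\sqrt p$ for large $p$. Place $m$ fixed users in each of $K$ clusters and assign the others freely. This produces at least $K^{n/2}\ge e^{(n\log p)/4}$ distinct admissible partitions. Since $n\log p\gg p^2$, a feature-based rule can assign a different partition to each such rounded matrix. The learner decodes the matrix from $\Pi$ and maximizes $\Gamma$. Letting $\epsilon\to0$ slowly completes the proof. ∎
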